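# What Survives Without Bag Sufficiency: Limits of Oracle-Weighted Conformal Monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted-conformal test martingales (WCTMs) monitor a deployed model by betting on oracle-weighted conformal $p$-values. Each such $p$-value is uniform under any data distribution. Prinster et al. (2025) prove that they are also independent under *bag sufficiency*, and give a three-point example where independence fails. We ask what can be retained without that condition. First, if every ordering of the data is possible, bag sufficiency is necessary for the false-alarm guarantee to hold for all bets and all bag-dependent scores. We then study a favorable case, in which the score is fixed and the oracle weights are exactly uniform. Even there, every strictly positive coupling of uniform ranks on a finite horizon occurs exactly, and randomly timed switches between two populations can cause a false alarm with probability one. One law does survive in this case: almost surely, the nominal level $\alpha$ is a limit point of the running error rate, although every other number in $[0,1]$ can be one too. If the weights may be nonuniform, or the score may depend on the bag, this law also fails, and the error rate can tend to one with probability $\alpha$.

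## 1. Introduction

A deployed predictor is judged on one long stream of data. Its users need to know how often it will err along that stream, and whether its monitor will ever raise a false alarm. Both questions concern the joint law of many predictions. Weighted conformal prediction settles the one-step question in full generality: given the *oracle weights* of the data distribution, its $p$-value is exactly uniform (Tibshirani et al., 2019; Prinster et al., 2024).

The WATCH framework of Prinster et al. (2025) passes from one step to the whole stream. Its main theorem makes oracle-weighted $p$-values independent, provided each observation depends on the past only through the past's unordered bag. Early versions stated the theorem without this proviso. The corrected version shows that some restriction is needed, through an example where a bettor gains about 8% on one round. This leaves room for a weaker condition, or for a weaker guarantee that needs no condition.

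For example, consider a hospital whose case mix occasionally switches between two populations, with the same law of outcome given covariates in both. Suppose the monitor knows both populations and the probability of a switch at each time. One might expect its oracle weights to absorb most of the shift. We show that, for a simple law of switching times, these weights are exactly uniform, so the monitor does not adapt at all.

Our contributions are the following.

- **A converse.** When all orderings are possible, WATCH's guarantee holds for all bets and all bag-dependent scores only under bag sufficiency (Theorem 3.1).
- **Examples with exactly uniform weights and a fixed score.** Random changepoints can make a false alarm certain (Theorem 3.4). On a finite horizon, the ranks can have any strictly positive joint law with uniform marginals (Theorem 3.6).
- **A surviving law and its limits.** With uniform weights and a fixed score, the running error rate returns to $\alpha$ but need not converge (Theorem 3.8). If either restriction is removed, the $p$-values can track any infinite sequence with uniform marginals, outside a set of times of density zero (Theorem 3.9).

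## 2. Background

**Notation:** Observations $Z_1,Z_2,\dots$ lie in a standard Borel space. We write $B_t$ for the bag (multiset) of $Z_1,\dots,Z_t$, and $[t]=\{1,\dots,t\}$. The variables $U_1,U_2,\dots$ are IID uniform on $[0,1]$ and independent of the data. A calibration set of size $n$ corresponds to ignoring the first $n$ of the $p$-values below.

### 2.1 Oracle Weights and Their $p$-Values

The oracle weights $\omega_t$ are the conditional law of $Z_t$ given $B_t$. They are *uniform* if, for every $t$, they give mass $1/t$ to each entry of the bag.

A score is a measurable function $S(z;b)$ of a point and a bag. It is *fixed* if it does not depend on $b$, as in split conformal prediction. With $s_t=S(Z_t;B_t)$, the oracle $p$-value is
$$P_t=\omega_t\{z:S(z;B_t)>s_t\}+U_t\,\omega_t\{z:S(z;B_t)=s_t\}.$$
It is always uniform given $B_t$ (Prinster et al., 2025, Lemma 3.1). At level $\alpha\in(0,1)$, the conformal set errs when $P_t\le\alpha$. Its running error rate is
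$$\mathrm{Err}_T=\frac1T\sum_{t\le T}\mathbf 1\{P_t\le\alpha\}.$$

### 2.2 Monitoring by Betting

A betting strategy chooses a probability density $h_t$ on $[0,1]$ from $P_1,\dots,P_{t-1}$. Its wealth is $M_T=\prod_{t\le T}h_t(P_t)$.

The *jumper* with stake $\epsilon\in(0,1]$ and rate $J$ averages $\prod_t(1+\epsilon_t(P_t-\frac12))$ over a Markov chain $(\epsilon_t)$ on $\{-\epsilon,0,\epsilon\}$. The chain starts uniformly and is redrawn uniformly with probability $J$ at each step (Vovk et al., 2021). WATCH uses the *composite jumper*, an average of five jumpers with $\epsilon=1$, one of which has $J=10^{-4}$.

### 2.3 The Guarantee Under Bag Sufficiency

The data are *bag-sufficient* if $Z_{t+1}$ is independent of $(Z_1,\dots,Z_t)$ given $B_t$, for every $t$. In that case the $P_t$ are IID uniform (Prinster et al., 2025, Theorem 3.3; see also Vovk, 2003). Hence $\mathrm{Err}_T\to\alpha$ almost surely, and Ville's inequality gives
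$$\mathbb P(\exists T:M_T\ge c)\le 1/c\qquad\text{for all }c>1.\tag{1}$$
Throughout, the weights are computed from the true law of the data, so every alarm is a false alarm.

## 3. Theory: Oracle $p$-Values Beyond Bag Sufficiency

Full proofs are in Appendix B.

### 3.1 Bag Sufficiency Is Necessary

**Theorem 3.1 (Converse).** *Suppose that for every $t$, almost surely, each ordering of $B_t$ has positive probability given $B_t$. The following are equivalent.*

1. *The data are bag-sufficient.*
2. *For every bag-dependent score, $P_1,P_2,\dots$ are IID uniform.*
3. *For every bag-dependent score and every betting strategy, (1) holds.*
4. *For every $\{0,1\}$-valued bag-dependent score, every $T$, and all constants $\epsilon_t\in\{-1,0,1\}$, we have $\mathbb E\prod_{t\le T}(1+\epsilon_t(P_t-\frac12))\le1$.*

**Remark 3.2.** The hypothesis holds whenever the joint densities are positive, and it cannot be dropped. Let $Z_1,Z_2$ be independent fair bits, $Z_3=Z_1+2$, and $Z_t=t$ afterwards. Bag sufficiency fails, but $P_t=U_t$ for $t\ge3$, so the $p$-values are independent.

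### 3.2 Changepoints That the Oracle Weights Ignore

Our examples rest on the following notion.

**Definition 3.3 (Mimicking).** A sequence $Z$ *mimics* $Z'$ if $(B_t,Z_t)$ and $(B'_t,Z'_t)$ have the same law for each $t$.

A sequence that mimics an exchangeable one has uniform oracle weights. Its oracle WCTM is therefore the standard conformal test martingale.

Fix $\theta>0$ and a law $H$. The *regime process* $(\Theta_t)$ refreshes at each time $t$ independently, with probability $\theta/(\theta+t-1)$. At a refresh, $\Theta_t$ is a fresh draw from $H$. Otherwise $\Theta_t=\Theta_{t-1}$. The expected number of changes by time $T$ is at most $\theta(1+\log T)$.

Given two laws $F_0,F_1$ and a fixed score, let $s^0,s^1$ be independent scores drawn under them. Set
$$\Delta=\big|\mathbb P(s^0>s^1)+\tfrac12\mathbb P(s^0=s^1)-\tfrac12\big|.$$

**Theorem 3.4 (Certain false alarm).** *Let $H$ charge both points of $\{0,1\}$. Given the regime process, draw $Z_t\sim F_{\Theta_t}$ independently.*

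*(a) The sequence mimics an exchangeable sequence, so its oracle weights are uniform.*

*(b) If $\Delta>0$, some jumper has $\limsup_T T^{-1}\log M_T>0$ almost surely. If $\Delta\ge0.2$, so does the composite jumper. Every threshold is then crossed with probability one.*

**Remark 3.5.** The laws $F_0,F_1$ may differ by an arbitrarily mild covariate shift. For small $\theta$ and $H(\{0\})$ near one, any given number of initial points all come from $F_0$ with high probability. The theorem does not contradict WATCH's guarantee for a known, deterministic changepoint. It also does not concern WATCH's implemented weights, which use the order of the inputs.

**Proof Sketch:** A Pólya urn copies a uniformly chosen past value, while the regime process copies the latest one. By induction, the latest value is a uniform choice from the bag. The two rules therefore agree once the order is forgotten.

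### 3.3 Every Positive Coupling Occurs on a Finite Horizon

Let $X_t$ be positive integers and $Y_t=X_t+\xi_t$, where the $\xi_t$ are IID uniform on $[0,1)$ and independent of $X$. Use the fixed score $S(x,y)=y$, the absolute residual of the zero predictor. Only the covariate process is free, so any shift is a covariate shift.

Let $R_t=\#\{i\le t:s_i\ge s_t\}$. With uniform weights and no ties, $R_t$ is uniform on $[t]$ and $P_t=(R_t-1+U_t)/t$.

**Theorem 3.6 (Exact realization).** *Let $\mu$ be a law on $[1]\times\dots\times[T]$ with uniform marginals and positive mass at every point. There is an infinite covariate process such that $(X_t,Y_t)$ mimics an exchangeable sequence and $(R_1,\dots,R_T)$ has law exactly $\mu$.*

This determines the worst case of every finite-horizon alarm rule.

**Corollary 3.7 (Worst-case false-alarm probability).** *Let $A\subseteq[0,1]^T$ be Borel, and let $a(r)$ be the probability that $((r_t-1+U_t)/t)_{t\le T}\in A$. Over sequences with uniform oracle weights and a fixed score without ties,*
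$$\sup\mathbb P\big((P_1,\dots,P_T)\in A\big)=\min\Big\{\sum_{t\le T}\frac1t\sum_{j\le t}u_t(j):\ u_t\ge0,\ \sum_{t\le T}u_t(r_t)\ge a(r)\ \text{for all }r\Big\}.$$

Thus every false-alarm bound valid for this class follows from adding up one-step expectations, as in a union bound. As an illustration, take $R_t=\lceil tV\rceil$ for a single uniform $V$. The worst-case probability of erring at *all* times $n+1,\dots,T$ is then at least $\alpha-1/n$, however large $T$ is. Under bag sufficiency it is $\alpha^{T-n}$.

**Proof Sketch:** Ramsey's theorem gives a random set of integers whose subsets of equal size have almost the same law. We present its elements in an order with the desired ranks, and the bag reveals almost nothing about that order. A flow correction then makes the weights exactly uniform, and convexity makes the law of the ranks exact.

### 3.4 A Law That Survives on the Infinite Horizon

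The error rate can thus stay near one throughout any prescribed finite period. It cannot do so forever.

**Theorem 3.8 (Recurrence of the nominal error rate).** *Fix $\alpha\in(0,1)$.*

*(a) If the oracle weights are uniform and the score is fixed, then almost surely*
$$\liminf_T\mathrm{Err}_T\le\alpha\le\limsup_T\mathrm{Err}_T .$$

*(b) Some such sequence has $\liminf_T\mathrm{Err}_T=0$ and $\limsup_T\mathrm{Err}_T=1$ almost surely.*

Since $\mathrm{Err}_T$ moves by at most $1/T$ per step, part (a) says that $\alpha$ is a limit point. Wherever the error rate converges, it converges to the correct value. In part (b), every number in $[0,1]$ is a limit point.

**Proof Sketch:** A permanent excess of errors pushes the conformal threshold upward. A positive fraction of scores then crowds near the limiting threshold without being tied. Uniform weights forbid this, because they keep the expected fraction of nearly tied pairs constant in time.

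### 3.5 Both Restrictions Are Needed

**Theorem 3.9 (Tracking an infinite sequence).** *Let $V_1,V_2,\dots$ have uniform marginals on $[0,1]$ and any joint law.*

*(a) There is a sequence that mimics an IID sequence, and a bag-dependent score, such that $|P_t-V_t|\le1/t$ for all $t$ almost surely.*

*(b) There is a sequence with a fixed score and IID scores $s_t$ such that $\mathbb P(|P_t-V_t|>t^{-1/2})\le t^{-1/2}$. Almost surely the exceptional times have density zero, and $\sum_{t\le T}\mathbb E|P_t-V_t|\le4\sqrt T$.*

*(c) The order in (b) is optimal. For a fixed score with exchangeable scores $s_t$, any uniform variable $V$, and $T\ge2$, we have $\sum_{t\le T}\mathbb E|P_t-V|\ge\sqrt T/13$.*

Taking $V_t=V$ in (a) or (b) gives $\mathrm{Err}_T\to\mathbf 1\{V\le\alpha\}$ almost surely. In (b), the *unweighted* conformal $p$-values are IID uniform, so the failure is caused by using the correct weights.

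## 4. Summary and Future Directions

Bag sufficiency cannot be weakened in a guarantee that covers all bets and all bag-dependent scores, provided all orderings are possible. Without it, even exactly uniform weights and a fixed score give only the finite-horizon bounds that hold for arbitrarily dependent ranks. They do force the error rate to return to its nominal value.

We have not determined which couplings with zero entries can be attained in Theorem 3.6, or whether fixed scores suffice in Theorem 3.1. Weights that use the order of the data lie outside our results.

## Appendix A. Related Works

**Independence of online conformal $p$-values:** Vovk (2002) proved independence under exchangeability, and Vovk (2003) extended it to online compression models. Bag sufficiency is a form of Bahadur's (1954) transitivity. The closest result to ours is Proposition B.3 of Prinster et al. (2025), which exhibits one dependent triple of oracle $p$-values.

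**Other sources of dependence:** Han et al. (2026) study conformal martingales whose scores fail to be exchangeable. Kuang and Xia (2026) treat the dependence caused by reusing a calibration set. In our examples the weights are exact and every observation joins the bag. The duality step in Corollary 3.7 is familiar from merging arbitrarily dependent $p$-values (Vovk et al., 2022). What we add is that oracle $p$-values realize those couplings.

**Borrowed tools:** The term "mimicking" follows Gyöngy (1986). The link between the regime process and the Pólya urn is a form of the Feller coupling (Arratia et al., 1992), and the symmetric two-state process is a coin-turning chain (Engländer and Volkov, 2018). Lemma B.4 is known (Gravin et al., 2023); we include a short proof in the style of Moran et al. (1985). The checksum in Theorem 3.9 adapts the modular version of Cheney's card trick (Kleber, 2002).

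## Appendix B. Proofs of Theorems

### B.1 Proof for Theorem 3.1 (Converse)

**(1)⇒(2).** This is the usual time-reversal argument. Under bag sufficiency, $P_t$ remains uniform given $B_t$ and all $(Z_s,U_s)$ with $s>t$. These variables determine the later $p$-values.

**(2)⇒(3),(4).** Both follow because the wealth is a nonnegative martingale starting at one.

**(3)⇒(2).** Let $A\subseteq[0,1]^T$ have Lebesgue measure $\lambda(A)\in(0,1)$. The process $\lambda(A\mid p_1,\dots,p_t)/\lambda(A)$ is the wealth of a betting strategy, and it reaches $1/\lambda(A)$ on $A$. So $\mathbb P((P_1,\dots,P_T)\in A)\le\lambda(A)$. Applying this to the complement gives equality.

**(4)⇒(1).** Let $\mathcal G_r$ be the set of bounded functions $g(B_r,Z_r)$ with $\mathbb E[g\mid B_r]=0$. A *centered product* is $\psi=\prod_{r\in I}g_r$, with $I$ finite and nonempty and $g_r\in\mathcal G_r$. Its *top index* is $\max I$.

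*Step 1: centered products have mean zero.* Fix $I$. The expectations $\mathbb E\prod_{r\in I}(1+\epsilon_r(P_r-\frac12))$ are at most one, and they average to one over signs $\epsilon_r=\pm1$. So each equals one. Multiplying by $\prod_r\epsilon_r$ and averaging gives $\mathbb E\prod_{r\in I}(1-2P_r)=0$.

For a binary score, put $a=\mathbb E[s_r\mid B_r]$. Given the data, $P_r$ is uniform on $[0,a]$ if $s_r=1$, and on $[a,1]$ otherwise. Hence $\mathbb E[1-2P_r\mid\text{data}]=s_r-a$. Independence of the $U_r$ gives
$$\mathbb E\prod_{r\in I}\big(s_r-\mathbb E[s_r\mid B_r]\big)=0 .$$
Each $s_r$ can be any indicator function of $(B_r,Z_r)$. Multilinearity and uniform approximation complete the step.

*Step 2: an expansion.* Let $\Phi=\prod_{s=r+1}^t\phi_s(B_s,Z_s)$ have bounded factors. Split the first factor into an element of $\mathcal G_{r+1}$ and a function of $B_{r+1}$. The latter is a function of $(B_{r+2},Z_{r+2})$, so it can be absorbed into the next factor. Continuing in this way gives a finite sum
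$$\Phi=k_0(B_t)+\sum_{j\ge1}k_j(B_t)\psi_j,\tag{2}$$
where the $k_j$ are bounded and the $\psi_j$ are centered products with indices in $(r,t]$.

*Step 3: $\mathbb E[\psi\mid B_t]=0$ whenever $\psi$ has top index $r\le t$.* Fix $t$ and use downward induction on $r$. For $r=t$, multiply $g_t$ by any bounded function of $B_t$ and apply Step 1.

For $r<t$, let $m=\mathbb E[\psi\mid B_t]$ and $\mathcal F=\sigma(B_r,Z_{r+1},\dots,Z_t)$. In (2), both $\psi_j$ and $\psi\psi_j$ have top index above $r$. The induction hypothesis gives $k_0=\mathbb E[\Phi\mid B_t]$ and
$$\mathbb E[\psi\Phi]=\mathbb E[\psi k_0]=\mathbb E[m\Phi].$$
The products $\Phi$ form a multiplicative class generating $\mathcal F$, so
$$\mathbb E[\psi\mid\mathcal F]=m.\tag{3}$$

Let $u$ be a bounded injective Borel function of bags. Then $u(B_r)\psi$ is also a centered product with top index $r$. Applying (3) to it shows that $u(B_r)m$ is almost surely a function of $B_t$. Thus $B_t$ determines $B_r$ on $\{m\ne0\}$.

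Since $1\le r<t$ and every ordering is possible, this happens only when all entries of $B_t$ are equal. On that event $B_r$ determines $Z_r$, so $g_r=0$ and $m=0$. Hence $m=0$ almost surely.

*Step 4: conclusion.* By (3) with $t+1$ in place of $t$, every centered product with top index at most $t$ has mean zero given $(B_t,Z_{t+1})$. Now (2) with $r=0$ gives $\mathbb E[\Phi\mid B_t,Z_{t+1}]=k_0(B_t)$. These products $\Phi$ generate $\sigma(Z_1,\dots,Z_t)$, which proves bag sufficiency. ∎

### B.2 Proof for Theorem 3.4 (Certain False Alarm)

**Lemma B.1.** *Suppose $\Theta$ mimics an exchangeable sequence. Given $\Theta$, draw each $Z_t$ independently from a fixed kernel applied to $\Theta_t$. Then $Z$ mimics an exchangeable sequence.*

*Proof.* The conditional law of $(B_t,Z_t)$ depends only on $\Theta_t$ and the bag of $\Theta_1,\dots,\Theta_t$. Applying the same kernel to the exchangeable sequence preserves exchangeability. ∎

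**Lemma B.2.** *The regime process mimics an exchangeable sequence.*

*Proof.* Let $\Theta'_t$ be a fresh draw from $H$ with probability $\theta/(\theta+t-1)$, and otherwise a copy of a uniformly chosen earlier term. This sequence is exchangeable (Blackwell and MacQueen, 1973).

The two processes agree at $t=1$. If their (bag, last value) pairs have the same law at $t-1$, then $\Theta_{t-1}$ is a uniform choice from its bag. So both processes have the same law of the bag at $t-1$, and the same conditional law of the next value given that bag. The pairs therefore agree at $t$. ∎

Part (a) follows from these two lemmas.

**Lemma B.3.** *Fix $1=a_0<\dots<a_k$, counts $n_1,\dots,n_k\in\{0,1\}$, and a set of value sequences of length $\sum_jn_j$ with positive probability under independent draws from $H$. Almost surely, for infinitely many $N$, each interval $(a_{j-1}N,a_jN]$ contains exactly $n_j$ refreshes, and the values drawn lie in that set.*

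*Proof.* The counts are independent and converge in law to Poisson variables with means $\theta\log(a_j/a_{j-1})$. So the event has probability bounded below for large $N$. Along a sequence of $N$ with disjoint windows $(N,a_kN]$, the events are independent. Apply the second Borel–Cantelli lemma. ∎

**Proof of (b).** Write $Z_t=Z_t^{\Theta_t}$, where $(Z_t^0)$ and $(Z_t^1)$ are IID sequences from $F_0$ and $F_1$, independent of each other and of $\Theta$. Define
$$P_t^*=F_0\{S>S(Z_t^1)\}+U_tF_0\{S=S(Z^1_t)\}.$$
These variables are IID with mean $\frac12+\sigma\Delta$, for some sign $\sigma$.

Fix $\gamma\in(0,\frac12]$ and put $L=4/\gamma$. By Lemma B.3, for infinitely many $N$ the window $(N,4LN]$ contains just two refreshes: one in $(N,2N]$ with value $0$, and one at a time $\nu\in(LN,2LN]$ with value $1$. Put $T=\lfloor\nu/(1-\gamma)\rfloor\le4LN$.

For $\nu\le t\le T$, at most $2N+t-\nu+1\le\frac32\gamma t+1$ of the first $t$ regimes equal $1$. The weights are uniform, so the Glivenko–Cantelli theorem for the scores of $(Z_t^0)$ gives $|P_t-P^*_t|\le2\gamma$ on $[\nu,T]$ for large $N$. By the strong law, the average of $\sigma(P_t-\frac12)$ over $[\nu,T]$ is at least $\Delta-2\gamma-o(1)$.

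For $|x|\le\frac12$, concavity gives
$$\log(1+\epsilon x)\ge\tfrac12\log\Big(1-\frac{\epsilon^2}4\Big)+x\log\frac{2+\epsilon}{2-\epsilon}.$$
The jumper path that stakes $0$ before $\nu$ and $\sigma\epsilon$ on $[\nu,T]$ has probability at least $(J/9)(1-J)^T$. Hence
$$\limsup_T\frac{\log M_T}T\ge\gamma\Big[\tfrac12\log\Big(1-\frac{\epsilon^2}4\Big)+(\Delta-2\gamma)\log\frac{2+\epsilon}{2-\epsilon}\Big]+\log(1-J).$$

For $\Delta>0$, take $\gamma=\Delta/4$, then $\epsilon$ small, then $J$ small. The right side is positive.

For $\Delta\ge0.2$, take $\gamma=0.01$, $\epsilon=1$ and $J=10^{-4}$. The right side exceeds $5\cdot10^{-4}-1.1\cdot10^{-4}>0$. The composite jumper holds at least one fifth of this wealth. ∎

### B.3 Proofs for Theorem 3.6 and Corollary 3.7 (Exact Realization)

Write $x_I=\{x_i:i\in I\}$, and $\mathrm{TV}$ for the total variation distance between laws.

**Lemma B.4.** *For every $d$ and $\eta>0$ there are an integer $L$ and random integers $1\le x_1<\dots<x_d\le L$ such that $\mathrm{TV}(x_I,x_{I'})\le\eta$ whenever $|I|=|I'|$.*

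*Proof.* Let $\mathcal I$ be the set of pairs of nonempty subsets of $[d]$ of equal size. The sum of the distances over $\mathcal I$ equals
$$\max_g\ \mathbb E\sum_{(I,I')\in\mathcal I}\big[g_{II'}(x_I)-g_{II'}(x_{I'})\big],$$
where each $g_{II'}$ maps $|I|$-subsets of $[L]$ to $[0,1]$. By the minimax theorem, it suffices to find, for each $g$, one $d$-set for which the sum is at most $\eta$.

Color each $k$-subset of $[L]$ by the values of all $g_{II'}$ with $|I|=k$, rounded down to multiples of $\eta/|\mathcal I|$. The number of colors is bounded independently of $L$ and $g$. Apply the finite Ramsey theorem successively for $k=1,\dots,d$. For large $L$ it gives a $d$-set whose $k$-subsets share a color, for each $k$. Every term of the sum is then at most $\eta/|\mathcal I|$. ∎

**Lemma B.5 (Exact correction).** *On a finite alphabet, let $X'$ be an infinite sequence and $X''$ a sequence of length $T$. Suppose their (bag, last value) pairs are within total variation $\zeta$ at each $t\le T$. Then some $X$ mimics $X'$ and satisfies $\mathrm{TV}((X_1,\dots,X_T),X'')\le T\zeta$.*

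*Proof.* Call $(B_{t-1},X_t)$ the $t$-th *edge*. It carries the same information as $(B_t,X_t)$. Let $e'_t$ and $e''_t$ be its laws under $X'$ and $X''$. For a sequence $z$ with bags $b_t$, define
$$\nu(z)=\mathbb P(X''=z)\prod_{t\le T}\min\Big\{1,\frac{e'_t(b_{t-1},z_t)}{e''_t(b_{t-1},z_t)}\Big\}.$$
This measure has mass at least $1-T\zeta$, and its $t$-th edge marginal $\nu_t$ is at most $e_t'$.

Put $r_t=e_t'-\nu_t\ge0$ and $\rho_t(b)=\mathbb P(B'_t=b)-\nu(B_t=b)$. The marginals of $r_t$ on $B_{t-1}$ and $B_t$ are $\rho_{t-1}$ and $\rho_t$. By induction on $t$, the measure
$$\nu^*(z)=\rho_0(\emptyset)\prod_{t\le T}\frac{r_t(b_{t-1},z_t)}{\rho_{t-1}(b_{t-1})}\qquad(0/0=0)$$
has edge marginals $r_t$. So $\nu+\nu^*$ is a probability law with edge marginals $e'_t$.

Use this law for $X_1,\dots,X_T$, and afterwards draw $X_t$ from $e_t'(\cdot\mid B_{t-1})$. Then $X$ mimics $X'$. Both $\nu+\nu^*$ and the law of $X''$ dominate $\nu$, which gives the distance bound. ∎

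**Proof of Theorem 3.6.** Let $\Pi$ be the polytope of laws on $[1]\times\dots\times[T]$ with uniform marginals. Let $\mathcal C\subseteq\Pi$ consist of the rank laws obtained from covariate processes that mimic an exchangeable sequence. For such processes, $(X_t,Y_t)$ also mimics an exchangeable sequence, by Lemma B.1. A mixture of mimicking sequences mimics the corresponding mixture, so $\mathcal C$ is convex.

We show that $\mathcal C$ is dense in $\Pi$. Fix $\mu\in\Pi$, and take $x$ from Lemma B.4 with $d\ge T$. Independently draw $R\sim\mu$. Let $\pi$ be the unique permutation of $[T]$ with $\#\{i\le t:\pi(i)\ge\pi(t)\}=R_t$ for all $t$. Define
$$X''_t=x_{\pi(t)},\qquad X'_t=x_{k_t},$$
where the $k_t$ are IID uniform on $[d]$ and independent of $x$. The sequence $X'$ is exchangeable.

Let $\kappa_t$ be the law of $x_{[t]}$ together with a uniformly chosen element of it. Given $R$, the pair $(B''_t,X''_t)$ consists of $x_{\pi([t])}$ and its $R_t$-th largest element. Replacing $x_{\pi([t])}$ by $x_{[t]}$ costs at most $\eta$ in total variation. Since $R_t$ is uniform, $(B''_t,X''_t)$ is within $\eta$ of $\kappa_t$.

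The same argument applies to $X'$ conditionally on $k_1,\dots,k_t$ being distinct. That event fails with probability at most $T^2/d$. So Lemma B.5 applies with $\zeta=2\eta+T^2/d$.

Adding $\xi_t\in[0,1)$ preserves the order of distinct integers. The resulting rank law is therefore within $T\zeta$ of $\mu$. Letting $\eta\to0$ and $d\to\infty$ proves density.

A finite-dimensional convex set has the same relative interior as its closure (Rockafellar, 1970, Theorem 6.3). Every strictly positive $\mu\in\Pi$ lies in the relative interior of $\Pi$, and hence in $\mathcal C$. ∎

**Proof of Corollary 3.7.** For each sequence in the class, the probability equals $\mathbb E_\mu a(R)$ for some $\mu\in\Pi$. By Theorem 3.6, the supremum is $\max_{\mu\in\Pi}\mathbb E_\mu a(R)$. Linear programming duality gives the stated minimum, with real-valued $u_t$. Any feasible family has $\sum_t\min u_t\ge0$. Adding constants that sum to zero therefore makes every $u_t$ nonnegative. ∎

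### B.4 Proof for Theorem 3.8 (Recurrence)

Negating the score and replacing $U_t$ by $1-U_t$ turns $P_t$ into $1-P_t$. It therefore suffices to prove, for every $\alpha$, the claim about $\liminf$ in (a) and the claim about $\limsup$ in (b).

**Proof of (a).** After a strictly increasing transformation, all scores lie in $[0,1]$.

*Step 1: near ties are rare.* Let $N_\delta(t)$ be the fraction of ordered pairs $i\ne i'$ in $[t]$ with $0<|s_i-s_{i'}|\le\delta$. Given $B_t$, the bag $B_{t-1}$ arises by deleting a uniformly chosen entry. So $\mathbb E[N_\delta(t-1)\mid B_t]=N_\delta(t)$ for $t\ge3$, and
$$\mathbb EN_\delta(t)=\mathbb P(0<|s_1-s_2|\le\delta).$$
The right side tends to zero with $\delta$. By Fatou's lemma,
$$\inf_{\delta>0}\liminf_tN_\delta(t)=0\quad\text{almost surely.}\tag{4}$$

*Step 2: thresholds.* Choose $q_t\in\{s_1,\dots,s_t\}$ and $\gamma_t\in(0,1]$ such that
$$\phi_t(x)=\mathbf 1\{x>q_t\}+\gamma_t\mathbf 1\{x=q_t\}\quad\text{satisfies}\quad\sum_{i\le t}\phi_t(s_i)=\alpha t.$$
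Any two functions of this form are pointwise comparable. Given the data, the errors are independent with probabilities $\phi_t(s_t)$. Hence $\mathrm{Err}_t-t^{-1}\sum_{i\le t}\phi_i(s_i)\to0$ almost surely.

Consider a path with this convergence and with $\liminf_t\mathrm{Err}_t>\alpha$. We show that it violates (4). For some integer $K\ge2$ and all large $t$, we have $\sum_{i\le t}(\phi_i-\phi_t)(s_i)\ge2t/K$. Each term is at most one, so
$$\sum_{t/K<i\le t}(\phi_i-\phi_t)(s_i)\ge t/K.\tag{5}$$

*Step 3: the thresholds move upward.* Let $I_j=(K^j,K^{j+1}]$. Choose $\tau_j\in I_j$ so that $\phi_{\tau_j}$ is the pointwise largest $\phi_i$ with $i\in I_j$. Put $d_j=\phi_{\tau_{j-1}}-\phi_{\tau_j}$.

Apply (5) at $t=\tau_j$. All indices lie in $I_{j-1}\cup I_j$. Terms from $I_j$ are nonpositive, and terms from $I_{j-1}$ are at most $d_j(s_i)$. So $d_j$ is positive somewhere, and by comparability $d_j\ge0$ everywhere. It follows that, for all $j$ beyond some $j_0$,
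$$\sum_{i\le K^j}d_j(s_i)\ge K^{j-1}.\tag{6}$$

Telescoping gives $\sum_{j>j_0}d_j(x)\le1$ for every $x$. The thresholds $q_{\tau_j}$ are eventually nondecreasing, with some limit $q$. The function $d_j$ vanishes outside $[q_{\tau_{j-1}},q_{\tau_j}]$. Fix $\delta>0$ and put $W=[q-\delta,q]$. For large $j$, the function $d_j$ vanishes outside $W$.

*Step 4: exact ties cannot account for (6).* For large $t$, choose $j$ with $K^{j+2K}\le t<K^{j+2K+1}$. Fix any value $x$. Some $l\in\{j+1,\dots,j+2K\}$ has $d_l(x)\le1/(2K)$. Scores equal to $x$ then contribute at most $K^{l-1}/2$ to (6) at index $l$.

Since $d_l\le1$, at least $K^{l-1}/2\ge ct$ of the first $t$ scores lie in $W\setminus\{x\}$, where $c=K^{-2K-1}/2$. This holds for every $x$. So at least $c^2t^2$ ordered pairs have distinct scores in $W$.

Thus $\liminf_tN_\delta(t)\ge c^2$ for every $\delta>0$. As $c$ does not depend on $\delta$, the path violates (4). ∎

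**Proof of (b).** Let $Z_t=\Theta_t$, with $H$ uniform on $[0,1]$ and $S(z)=z$. The weights are uniform by Lemma B.2.

Put $\rho=1+\alpha/4$ and fix $k$. By Lemma B.3, for infinitely many $N$, each interval $(\rho^{j-1}N,\rho^jN]$ with $j\in[k]$ contains exactly one refresh, and the new values increase.

Consider $4N/\alpha\le t\le\rho^kN$. The latest refresh came after $t/\rho^2$. For large $N$, the current run therefore has at most $(1-\rho^{-2})t+1\le\alpha t/2$ entries. Any other entry at least as large as $Z_t$ precedes the first of these refreshes, and there are at most $2N\le\alpha t/2$ such entries. Hence $P_t\le\alpha$.

This gives $\limsup_T\mathrm{Err}_T\ge1-4/(\alpha\rho^k)$. Let $k\to\infty$. ∎

### B.5 Proof for Theorem 3.9 (Tracking)

**Construction.** An observation consists of a number $A\in[0,1]$ and digits $C^{(j)}\in\mathbb Z/j\mathbb Z$ for $j\ge1$. Let $F$ make all these coordinates independent and uniform. For a bag of size $t$, let $\Gamma_t\in\{0,\dots,t-1\}$ be the sum of its $t$-th digits modulo $t$. Rank its entries by decreasing $A$, and let $R_t$ be the rank of $Z_t$.

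Fix integers $m_t\in[t]$ and put $r_t=\lceil m_tV_t\rceil$, which is uniform on $[m_t]$. At time $t$, draw a fresh point from $F$ and overwrite its $t$-th digit so that
$$R_t\equiv\Gamma_t+r_t\pmod t .$$

We claim that, given the whole sequence $V$, each $B_t$ has the law of an IID bag from $F$. Assume this for $t-1$. Then $(B_t,Z_t)$ has conditional density $t\,\mathbf 1\{R_t\equiv\Gamma_t+r_t\}$ with respect to its IID law. Under the IID law, $R_t$ is uniform given the bag, while $\Gamma_t$ is a function of the bag. So the density has conditional mean one given the bag, which proves the claim.

In particular, $B_t$ is independent of $r_t$. The oracle weights therefore put mass $1/m_t$ on each of the ranks $\Gamma_t+1,\dots,\Gamma_t+m_t$, taken modulo $t$.

**Proof of (a).** Take $m_t=t$. The weights are uniform and the bags have their IID laws, so $Z$ mimics an IID sequence. Give the score $-r$ to the entry of rank $\Gamma_t+r$ modulo $t$, for $r\in[t]$. Then $P_t=(r_t-1+U_t)/t$, which is within $1/t$ of $V_t$.

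**Proof of (b).** Take $m_t=\lceil\sqrt t\rceil$ and the fixed score $A$. The scores are IID, because $A$ is never overwritten.

If $\Gamma_t\le t-m_t$, the weighted ranks do not wrap around. Then $P_t=(r_t-1+U_t)/m_t$, which is within $t^{-1/2}$ of $V_t$. Since $\Gamma_t$ is uniform, the exceptional event $E_t$ has probability $(m_t-1)/t\le t^{-1/2}$.

Hence $\mathbb E|P_t-V_t|\le2t^{-1/2}$, and these bounds sum to at most $4\sqrt T$. Also $\sum_t\mathbf 1_{E_t}/t$ has finite mean. By Kronecker's lemma, the exceptional times almost surely have density zero.

**Proof of (c).** Let $D=\sum_{t\le T}\mathbb E|P_t-V|$, and let $W_t$ be the oracle weight of the score value $s_t$. Given the data, the $P_t$ are independent and uniform on intervals of lengths $W_t$. So $\mathbb E|P_t-P_{t'}|\ge\mathbb EW_t/4$ for $t'\ne t$. Take $t'$ to be the cyclic successor of $t$ in $[T]$ and sum. The triangle inequality gives
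$$\sum_{t\le T}\mathbb EW_t\le8D.$$

Let $Q_t$ be the unweighted conformal $p$-value computed with the same $U_t$. The $Q_t$ are IID uniform, because the scores are exchangeable. Given $B_t$, we have $Q_t=\chi(P_t)$ for a nondecreasing function $\chi$ whose slope at $P_t$ is at least $1/(tW_t)$.

Integration by parts gives $\int_0^1(p-\frac12)\chi(p)\,dp=\frac12\int p(1-p)\,d\chi(p)$. Since $P_t$ is uniform given $B_t$,
$$\mathbb E\big[(P_t-\tfrac12)(Q_t-\tfrac12)\big]\ge\frac1{2T}\,\mathbb E\frac{P_t(1-P_t)}{W_t}\ge\frac{(\pi/8)^2}{2T\,\mathbb EW_t}.$$
The last step uses Cauchy–Schwarz and $\mathbb E\sqrt{P_t(1-P_t)}=\pi/8$.

Since $\sum_t1/\mathbb EW_t\ge T^2/(8D)$, these covariances sum to at least $\pi^2T/(1024D)$. Replacing $P_t$ by $V$ and applying Cauchy–Schwarz bounds the same sum above by $D/2+\sqrt T/12$. Thus $x=D/\sqrt T$ satisfies
$$x^2/2+x/12\ge\pi^2/1024,$$
which forces $x>1/13$. ∎
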